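# Continuous Canonicalization on a Data Set Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Point clouds cannot be continuously canonicalized with respect to rotations. This is a statement about all point clouds, however, and a model only needs to be continuous on the set where its data lies. We ask whether one can tell, from an exact description of that set, if it has a continuous canonicalization. We show that no algorithm can do so, already for three points in three dimensions. For $SO(d)$ and $O(d)$ with $d\ge3$, the problem is undecidable for exactly those numbers of points at which global canonicalization is impossible. Even when a continuous canonicalization exists, there is no computable bound on its sensitivity or on the size of a network representing it. We also identify the source of the difficulty. The problem is decidable for all representations of a compact matrix group if and only if its identity component is abelian, and it is decidable for every such group when no input has a self-symmetry.

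## 1 Introduction

Canonicalization makes an arbitrary network invariant by moving each input to a standard position in its orbit. It is the cheapest form of frame averaging (Puny et al., 2022), and the standard position can be learned (Kaba et al., 2023). Its weakness is continuity. Dym, Lawrence and Siegel (2024) proved that $\mathbb R^{d\times n}$ has no continuous canonicalization for $SO(d)$ when $n\ge d\ge2$, or for $O(d)$ when $n>d$. Related singularities of body frames are known in molecular physics (Littlejohn and Reinsch, 1997). Later work has considered continuity outside a null set (Shumaylov et al., 2024) and the effect of canonicalization on generalization (Sverdlov et al., 2026).

A practitioner may reply that data does not fill $\mathbb R^{d\times n}$. For example, if the first two points of a 3D cloud are always linearly independent, then Gram–Schmidt gives a continuous canonicalization. The proofs of Dym et al. also pass to subsets: they exhibit a stable subset on which a homotopy or homology group obstructs canonicalization. Both observations lead to the same question:

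> *Given the set of inputs that can occur, can one determine whether it has a continuous canonicalization?*

To our knowledge, this question has not been considered. We show that the answer is negative. Every Diophantine equation can be turned into a set of three-point clouds in $\mathbb R^3$ that has a continuous canonicalization exactly when the equation is solvable. Consequently, no computable obstruction detects all failures of canonicalization.

The closest earlier result is due to Čadek et al. (2014). They showed that it is undecidable whether a map into $S^2$ extends from a subcomplex to a given four-dimensional complex; Manin (2023) treats other targets. We borrow their idea of encoding quadratic equations by Whitehead products. Our setting poses two further difficulties. First, a canonicalization has no prescribed values, so the constants in the equations must be forced by the group action. Second, the construction must fit inside the six-dimensional orbit space of three points, with the right stabilizers, whereas general position requires nine dimensions to embed a four-dimensional complex.

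### 1.1 Our Contributions

1. **Undecidability for rotations:** We determine all $(d,n)$ for which the existence of a continuous canonicalization is undecidable, for both $SO(d)$ and $O(d)$.
2. **Limitations of continuous canonicalizations:** On some data sets continuous canonicalizations exist, but their sensitivity and network size exceed any prescribed computable bound.
3. **A dichotomy for compact groups:** We give an algorithm for groups with abelian identity component, and prove undecidability for all other groups. We also give an algorithm for free actions.
4. **Robust frames:** One explicit robust frame of cardinality two works on all of our hard three-point data sets. Whether its second evaluation can be saved is undecidable.

| Action | $S_n$ | $SO(2)$, $O(2)$ | $SO(d)$, $d\ge3$ | $O(d)$, $d\ge3$ |
|---|---|---|---|---|
| Arbitrary data set | decidable | decidable | undecidable iff $n\ge d$ | undecidable iff $n>d$ |
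| Trivial stabilizers | decidable | decidable | decidable | decidable |

*Table 1. Deciding whether a data set in $\mathbb R^{d\times n}$ has a continuous canonicalization.*

### 1.2 Paper structure

Section 2 defines the problem. Section 3 treats rotations, Section 4 general groups, and Section 5 robust frames. Complete proofs are in the appendix.

## 2 Data sets and canonicalization

**Preliminaries.** A set or map is *definable* if it is given by a first-order formula over the ordered field $\mathbb R$ with integer coefficients. Throughout, $G$ is a compact group of orthogonal matrices acting linearly and continuously on a finite-dimensional real vector space $V$. Both $G$ and the action are definable. We write $G^0$ for the identity component and $G_v$ for the stabilizer of $v$. A point cloud $X\in\mathbb R^{d\times n}$ has columns $x_1,\dots,x_n$ and Frobenius norm $\|X\|$. It is *collinear* if it has rank at most one.

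**Definition 2.1 (Data set).** A *data set* is a nonempty, compact, $G$-stable, definable set $Y\subseteq V$. It is presented by a formula, whose length we call its *size*.

**Definition 2.2 (Canonicalization on a data set).** A *canonicalization on $Y$* is a map $y:Y\to Y$ with $y(gv)=y(v)$ and $y(v)\in Gv$ for all $g\in G$ and $v\in Y$. The problem $\mathrm{CAN}(V,G)$ asks whether a given data set has a continuous canonicalization.

The pair $(V,G)$ is fixed, and only $Y$ is the input. Note that $y$ is continuous exactly when $f\circ y$ is continuous for every continuous backbone $f$.

## 3 Undecidability for rotations

### 3.1 The case of $d=3$

A collinear cloud is canonicalized by choosing a direction for its axis. Over a two-sphere of such clouds, this choice is a map $S^2\to S^2$ and has an integer degree. These degrees will be the unknowns of our equations.

**Theorem 3.1.** *Let $(G,n)$ be $(SO(3),3)$ or $(O(3),4)$. From a polynomial $F\in\mathbb Z[m_1,\dots,m_r]$ one can compute a data set $Y_F\subset\mathbb R^{3\times n}$, on which $\|x_1\|\ge1$ and $\|X\|\le4$. It contains round two-spheres $\Sigma_1,\dots,\Sigma_r$ of collinear clouds, of radius less than one, and has the following properties.*

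1. *If $F$ has an integer zero, then $Y_F$ has a continuous canonicalization.*
2. *If $y$ is a continuous canonicalization on $Y_F$, and $m_i$ is the degree on $\Sigma_i$ of the normalized first column of $y$, then $F(m)=0$ or $F(-m)=0$.*

*Proof idea.* The collinear orbits of $Y_F$ form a three-dimensional ball with one cavity for each unknown. For each quadratic equation we attach a contractible family of non-collinear orbits. The choice of axis extends over this family exactly when the degrees satisfy the equation. Finally, some cavities carry a twisted family of clouds, which forces the degree to be $\pm1$ and supplies the constants.

### 3.2 The case of general $d$

**Theorem 3.2.** *The problem $\mathrm{CAN}(\mathbb R^{d\times n},SO(d))$ is undecidable if and only if $n\ge d\ge3$. The problem $\mathrm{CAN}(\mathbb R^{d\times n},O(d))$ is undecidable if and only if $n>d\ge3$.*

One might hope to avoid the decision problem by learning a canonicalization whenever one exists. The next result limits this approach. By a *network* we mean a straight-line program with arbitrary real constants and operations $+,-,\times,/,\sqrt{\cdot},\max,\operatorname{sign}$. This includes ReLU networks followed by Gram–Schmidt.

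**Corollary 3.3.** *Let $f$ be a computable function with positive integer values. There is a data set $Y\subset\mathbb R^{3\times3}$ of some size $\ell$, inside the ball of radius $4$, which has continuous $SO(3)$-canonicalizations, and such that each of them*

1. *sends two clouds at distance at most $1/f(\ell)$ to clouds at distance at least $1$, and*
2. *is not computed by any network with at most $f(\ell)$ operations.*

This passage from undecidability to geometric growth follows the pattern of Nabutovsky (1995).

## 4 From rotations to compact groups

The difference between two and three dimensions is an instance of a general dichotomy.

**Theorem 4.1.** *If $G^0$ is abelian, then $\mathrm{CAN}(V,G)$ is decidable for every $V$. Otherwise, it is undecidable for some $V$.*

*Proof idea.* A finite search reduces $G$ to $G^0$. For a torus, a canonicalization is a compatible family of phases, whose winding numbers need only satisfy *linear* equations. A nonabelian $G^0$ contains $SU(2)$ or $SO(3)$, and hardness passes from a subgroup to the whole group.

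The sets $Y_F$ contain clouds with nontrivial stabilizer. This is unavoidable.

**Theorem 4.2.** *For every $(V,G)$, the problem $\mathrm{CAN}(V,G)$ is decidable on data sets where $G$ acts freely.*

*Proof idea.* A continuous canonicalization exists exactly when $Y/G$ is null-homotopic inside $(Y*G)/G$, where $*$ denotes the join. The latter space is simply connected, so the algorithm of Filakovský and Vokřínek (2020) applies.

## 5 Robust frames

We recall the definition of Dym et al. A weighted frame assigns to each input $v$ a probability measure $\mu_v$ on $G$. Its *cardinality* is the largest size of a support. Let $\langle\mu\rangle_v$ be the average of the left translates of $\mu$ over $G_v$. The frame is *robust* if

- $\langle\mu_{gv}\rangle_{gv}=g_*\langle\mu_v\rangle_v$ for all $g$ and $v$, and
- $\langle\mu_{v_k}\rangle_v\to\langle\mu_v\rangle_v$ weakly whenever $v_k\to v$.

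They prove that $v\mapsto\int f(g^{-1}v)\,d\mu_v(g)$ is then invariant and continuous for every continuous $f$.

**Proposition 5.1.** *The set $\{X\in\mathbb R^{3\times3}:x_1\ne0\}$ has a robust $SO(3)$-frame of cardinality two. For data sets inside it, it is undecidable whether the least cardinality of a robust frame is one or two.*

The frame is the Gram–Schmidt frame of Pozdnyakov and Ceriotti (2023) and Dym et al., with its first vector fixed.

## 6 Conclusion and open questions

Restricting to the data can restore continuous canonicalization, but no general procedure recognizes when it does. Robust frames need no such test.

These are worst-case results. Our hard data sets are singular, have empty interior, and contain exactly collinear clouds. We do not know whether the problem is decidable for every group when the data set is a smooth manifold. It also remains to determine whether one can decide the existence of robust $SO(3)$-frames of a fixed cardinality $N\ge2$.

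## Appendix structure

Appendix A collects the known results we use. Appendix B proves our claims in the order in which they were stated.

## A Additional Background

**(F1) Hilbert's tenth problem.** It is undecidable whether an integer polynomial has an integer zero (Matiyasevich, 1970).

**(F2) Real algebraic geometry** (Basu et al., 2006). First-order sentences over $\mathbb R$ are decidable. One can compute the connected components of a definable set, and a definable triangulation of a compact definable set compatible with finitely many definable subsets. Every nonempty definable set contains a definable point. Hence an auxiliary object specified by finitely many real coefficients, subject to first-order conditions, can be chosen definable.

**(F3) Compact groups** (Bredon, 1972; Onishchik and Vinberg, 1990). A compact matrix group is real algebraic, and its continuous representations are polynomial. The orbits in a representation are the fibers of a polynomial map. A closed subgroup $H\subseteq G$ is the stabilizer of a nonzero vector in some representation of $G$. Every representation of $H$ is contained in the restriction of one of $G$. The map $G\to G/H$ has local sections, and a free action of $G$ on a compact metric space is a principal bundle.

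**(F4) Homotopy groups** (Whitehead, 1978). We have $\pi_2(SO(3))=0$. Write $S^3=(D^2\times S^1)\cup(S^1\times D^2)$. The *Whitehead product* $[\alpha,\beta]\in\pi_3$ of $\alpha,\beta\in\pi_2$ is represented by projecting each solid torus to its disc and applying $\alpha$ or $\beta$, respectively. It is natural and bilinear. If $\iota$ generates $\pi_2(S^2)$, then $[\iota,\iota]$ has infinite order.

**(F5) Deciding homotopy** (Filakovský and Vokřínek, 2020, Theorem A). It is decidable whether two simplicial maps between finite complexes are homotopic, provided that the target is simply connected. Their statement concerns pointed homotopy, which agrees with free homotopy for such targets.

We also use the following elementary observation.

**Lemma A.1.** *Let $K$ be compact, and let $X,\eta:K\to Y$ be continuous. Suppose that $X(K)$ meets every orbit, and that $\eta(\kappa)$ lies in the orbit of $X(\kappa)$ and depends only on this orbit. Then $y(gX(\kappa))=\eta(\kappa)$ defines a continuous canonicalization on $Y$.*

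*Proof.* The map $K\to Y/G$ is a continuous surjection from a compact space to a Hausdorff space, hence a quotient map. So $\eta$ descends continuously to $Y/G$. ∎

## B Proofs

### B.1 Proof of Theorem 3.1

**Step 1: A normal form.** For $m\in\mathbb Z^k$ and $I\subseteq\{1,\dots,k\}$, put $m_I=\sum_{i\in I}m_i$. We first compute from $F$ a number $k\ge r$, a set $P\subseteq\{1,\dots,k\}$ of *pinned* indices, and finitely many equations

$$m_{I_1}m_{I_2}=m_{I_3}m_{I_4},\qquad I_1,\dots,I_4\text{ pairwise disjoint},\tag{1}$$

with two properties:

- Every integer zero of $F$ extends to an integer solution whose pinned entries are all $1$.
- If an integer solution has pinned entries in $\{\pm1\}$, then $(m_1,\dots,m_r)$ or its negative is a zero of $F$.

By introducing variables for intermediate values, rewrite $F=0$ as a system of equations of the forms $a=1$, $a=b$, $a+b=c$ and $ab=c$. Using copies, we can make the variables in each equation distinct. Add five pinned variables $\epsilon_1,\dots,\epsilon_5$, and replace the four forms by

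$$a\epsilon_1=\epsilon_2\epsilon_3,\qquad a\epsilon_1=b\epsilon_2,\qquad(a+b)\epsilon_1=c\epsilon_2,\qquad ab=c\epsilon_1.$$

Also impose $\epsilon_i\epsilon_j=\epsilon_s\epsilon_t$ for all distinct $i,j,s,t$. These last equations force five signs to be equal. The system is homogeneous, so a global change of sign makes them all $1$. Both properties follow.

**Step 2: An embedded three-sphere.** Let $b_l=(0,0,l)$ for $l=1,\dots,5$, and let $\Omega=\mathbb R^3\setminus\{b_1,\dots,b_5\}$. Let $\beta_l\in\pi_2(\Omega)$ be the class of a small, outward oriented sphere around $b_l$. The following construction is a variant of the higher-dimensional Borromean rings (Haefliger, 1962).

**Lemma B.1.** *There is an injective map $(\phi,\phi'):S^3\to\Omega\times\mathbb R^2$, polynomial with rational coefficients, such that $\phi$ represents $[\beta_1,\beta_2]-[\beta_3,\beta_4]$ in $\pi_3(\Omega)$.*

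*Proof.* For $(z,z')\in S^3\subset\mathbb C^2$, put
$$t=|z|^2-|z'|^2,\qquad \zeta=|z|^2z'+|z'|^2z,$$
and consider the map
$$(z,z')\longmapsto\big((\zeta,\ t+\tfrac32),\ z-z'\big)\in\mathbb R^3\times\mathbb R^2.\tag{2}$$
Since $\zeta=z'+\frac{1-t}2(z-z')$, this map has a polynomial left inverse. It is therefore a smooth embedding.

Let $\zeta_0=tz'$ for $t\ge0$, and $\zeta_0=-tz$ for $t\le0$. The height $t+\frac32$ is an integer only when $t=\pm\frac12$. At $t=\frac12$,
$$\operatorname{Re}(\zeta\overline{z'})\ge|z||z'|^2(|z|-|z'|)>0,\qquad\operatorname{Re}(\zeta_0\overline{z'})>0.$$
The same holds at $t=-\frac12$ with $z$ and $z'$ exchanged. Thus the straight homotopy from $(\zeta,t+\frac32)$ to $(\zeta_0,t+\frac32)$ stays in $\Omega$.

On the solid torus $t\ge0$, the latter map depends only on $z'$, which ranges over the disc $|z'|^2\le\frac12$. It collapses the boundary of this disc to $(0,0,\frac32)$ and is injective on its interior. Its image is a sphere of revolution enclosing $b_2$ and no other $b_l$. Likewise, the solid torus $t\le0$ gives a sphere enclosing only $b_1$. By (F4), the first component of (2) represents $\pm[\beta_1,\beta_2]$. We orient the embedded sphere so that the sign is positive.

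Translate it by $((0,0,2),(3,0))$ and reverse its orientation. The new sphere represents $-[\beta_3,\beta_4]$, and it is disjoint from the first because $|z-z'|\le\sqrt2$.

Join the two spheres by a thin tube $S^2\times[0,1]$ along an arc in $\Omega\times\mathbb R^2$. Since the codimension is two, the interior of the arc can avoid both spheres, and the tube can respect their orientations. The resulting connected sum is a smoothly embedded three-sphere. As $\Omega$ is simply connected, shrinking the tube to the arc shows that it represents the sum of the two classes. A sufficiently close $C^1$ approximation by a rational polynomial map is still an embedding in the same class. ∎

**Step 3: One sphere for each equation.** Put $c_i=(i,0,0)$ for $i=1,\dots,k$. Let $\iota_i\in\pi_2(\mathbb R^3\setminus\{c_1,\dots,c_k\})$ be the class of a small, outward oriented sphere around $c_i$. Fix a rational $\varepsilon\in(0,\frac12)$ such that the closed $\varepsilon$-balls around the $b_l$ miss $\phi(S^3)$.

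Given an equation (1), let $I_5$ consist of the unused indices. Choose a rational polynomial $Q$ with $Q(i)=l$ for $i\in I_l$, and set
$$\psi(p)=\big(\tfrac{\varepsilon}{2k}p_1,\ p_2,\ p_3+Q(p_1)\big).$$
This is an orientation-preserving polynomial automorphism of $\mathbb R^3$. For $i\in I_l$, it sends $c_i$ into the open $\varepsilon$-ball around $b_l$. Hence $\psi^{-1}$, restricted to the complement of these balls, takes $\beta_l$ to $\iota_{I_l}=\sum_{i\in I_l}\iota_i$. Therefore $\psi^{-1}\circ\phi$ avoids every $c_i$ and represents
$$[\iota_{I_1},\iota_{I_2}]-[\iota_{I_3},\iota_{I_4}].\tag{3}$$

For each equation take the image of $(\psi^{-1}\circ\phi,\phi')$. Translate these three-spheres by rational vectors in the $\mathbb R^2$ factor so that they are disjoint. Call their union $L$, and let $\mathrm{pr}:L\to\mathbb R^3$ be the projection. Choose a rational $\rho>0$ such that the closed $\rho$-balls around the $c_i$ are disjoint and miss $\mathrm{pr}(L)$.

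Let $C$ be the closed unit ball around $(2,0,0)$, and let $D\subset\mathbb R^2$ be the closed unit disc. After a rational rescaling and translation, we may assume that the $\rho$-balls lie in the interior of $C$ and that $L\subset C\times D$. All these choices are computable by (F2).

Let $A$ be $C$ with the open $\rho$-balls removed, and let $\Sigma_i$ be the boundary of the $i$th ball. Then $A$ is a deformation retract of $\mathbb R^3\setminus\{c_1,\dots,c_k\}$. It is homotopy equivalent to a wedge of spheres with classes $\iota_1,\dots,\iota_k$.

For a continuous $u:A\to S^2$, let $m_i(u)=\deg(u|_{\Sigma_i})$. By (F4), $u$ sends the class (3) to $(m_{I_1}m_{I_2}-m_{I_3}m_{I_4})[\iota,\iota]$, where $m=m(u)$. We conclude that
$$u\circ\mathrm{pr}:L\to S^2\text{ is null-homotopic}\iff m(u)\text{ solves all equations (1)}.\tag{4}$$

**Step 4: The data set.** For $p\in C$, let $\bar p=p$ if $n=3$, and $\bar p=(p,0)$ if $n=4$. For $Z\in\mathbb R^{2\times(n-1)}$, let $X(p,Z)$ be the $3\times n$ matrix with first row $\bar p^T$ and remaining rows $(0\ \ Z)$. Its first column is $p_1e_1$, with $p_1\ge1$. So, if $H\subset G$ is the stabilizer of $e_1$,
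$$X(p',Z')\in G\,X(p,Z)\iff p'=p\text{ and }Z'\in HZ.\tag{5}$$
Here $H$ is $SO(2)$ or $O(2)$, acting on the last two rows.

For $w\in D$, define
$$Z_w=\begin{pmatrix}1&w_1\\0&w_2\end{pmatrix}\quad(n=3),\qquad Z_w=\begin{pmatrix}1&w_1&w_2\\0&0&0\end{pmatrix}\quad(n=4).$$
For $h>0$, the $H$-orbit of $hZ_w$ determines both $h$ and $w$.

For $R\in SO(3)$, let $\nu(R)=R^Te_1$. Let $Z_R$ consist of the last two rows and first $n-1$ columns of $R$. The fibers of $\nu$ are the cosets $\{\tau R:\tau\in SO(2)\}$, and $Z_{\tau R}=\tau Z_R$. Moreover $Z_R\ne0$, because two columns of $R$ cannot both be multiples of $e_1$. If $n=4$, then $Z_R$ has rank two.

Let $Y_F$ be the union of the orbits of the following four compact families:

| Family | Clouds | Parameters |
|---|---|---|
| (i) | $X(p,0)$ | $p\in A$ |
| (ii) | $X(p,hZ_w)$ | $(p,w)\in L$, $\ 0\le h\le1$ |
| (iii) | $X(p,Z_w)$ | $(p,w)\in C\times D$ |
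| (iv) | $X(c_i+\rho\nu(R),hZ_R)$ | $i\in P$, $\ R\in SO(3)$, $\ 0\le h\le\frac12$ |

This is a data set, computable from $F$, on which $\|X\|^2\le9+2$. We identify $A$ and the spheres $\Sigma_i$ with their images under the isometry $p\mapsto X(p,0)$.

By (5), different parameters give the same orbit only in the following cases:

- Families (ii) and (iv) reduce to (i) at $h=0$.
- Family (ii) lies in (iii) at $h=1$.
- In (iv), $R$ can be replaced by $\tau R$ with $\tau\in SO(2)$.

Indeed, (iv) misses (ii) because $\Sigma_i$ misses $\mathrm{pr}(L)$. It misses (iii) because the first column of $hZ_R$ has norm at most $\frac12$. Within (iv), the orbit determines $i$ and $\nu(R)$, hence $\|Z_R\|$, and hence $h$.

**Step 5: From a solution to a canonicalization.** Suppose that $F$ has an integer zero. Extend it to a solution $m$ of (1) with pinned entries $1$. Since $A$ is homotopy equivalent to a wedge of spheres, there is a map $u:A\to S^2$ with $m(u)=m$. Degree-one self-maps of $S^2$ are homotopic to the identity. By homotopy extension, we may therefore assume that
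$$u(c_i+\rho\nu)=\nu\qquad(i\in P,\ \nu\in S^2).$$

By (4), there is a homotopy $u_h:L\to S^2$ with $u_0=u\circ\mathrm{pr}$ and $u_1\equiv e_1$. Lift it through the fibration $SO(3)\to S^2$, $g\mapsto ge_1$, to a homotopy $g_h:L\to SO(3)$ with $g_1\equiv I$.

For a cloud $X$ in families (i)–(iv), respectively, choose the representative
$$u(p)\bar p^T,\qquad g_h(p,w)X,\qquad X,\qquad R^TX.$$
These are continuous in the parameters and lie in the orbit of $X$. Since $X(p,0)=e_1\bar p^T$, the second and fourth agree with the first at $h=0$. The second agrees with the third at $h=1$. The fourth is unchanged when $(R,X)$ is replaced by $(\tau R,\tau X)$. Lemma A.1 now gives a continuous canonicalization, proving part 1.

**Step 6: From a canonicalization to a solution.** Let $y$ be a continuous canonicalization. Let $U:Y_F\to S^2$ be its normalized first column, and put $u=U|_A$. On family (ii), $U$ is a homotopy from $u\circ\mathrm{pr}$ to a map that extends, through family (iii), to the convex set $C\times D$. By (4), $m(u)$ solves (1).

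Fix $i\in P$, and put $X_R=X(c_i+\rho\nu(R),\frac12Z_R)$. This cloud has trivial stabilizer in $G$: its rank is at least two if $n=3$, and three if $n=4$. Thus $y(X_R)=g(R)X_R$ for a unique $g(R)\in G$. By uniqueness and compactness, $g$ is continuous.

For $\tau\in SO(2)$ we have $X_{\tau R}=\tau X_R$, so invariance of $y$ gives $g(\tau R)=g(R)\tau^{-1}$. Hence $g(R)R=\gamma(\nu(R))$ for a continuous map $\gamma:S^2\to G$. With $\nu=\nu(R)$, this yields
$$U(X_R)=g(R)e_1=\gamma(\nu)\nu.$$
By (F4), $\gamma$ is homotopic to a constant. So $\nu\mapsto\gamma(\nu)\nu$ has degree $\pm1$.

On family (iv) with this $i$, the map $U$ depends only on $(\nu,h)$. It is therefore a homotopy from $u|_{\Sigma_i}$ to this map of degree $\pm1$. Thus $m_i(u)=\pm1$ for every $i\in P$, and Step 1 gives part 2. ∎

### B.2 Proof of Theorem 3.2

The next lemma abstracts the induction on dimension in the impossibility proof of Dym et al.

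**Lemma B.2.** *Let $V_1,V_2$ be representations of $G$, and let $0\ne v_0\in V_1$ have stabilizer $H$. Let $Y\subset V_2$ be nonempty, compact and $H$-stable, and put*
$$\widehat Y=G\cdot\{((1+t)v_0,\ tv):0\le t\le1,\ v\in Y\}.$$
*Then $\widehat Y$ has a continuous $G$-canonicalization if and only if $Y$ has a continuous $H$-canonicalization.*

*Proof.* The parameters $(t,v)$ and $(t',v')$ give the same orbit exactly when $t=t'$ and $tv'\in H(tv)$. If $y$ is a continuous $H$-canonicalization, apply Lemma A.1 to the representatives $((1+t)v_0,\,t\,y(v))$.

Conversely, let $\hat y$ be a continuous $G$-canonicalization. Composing with a fixed group element, we may assume that $\hat y(v_0,0)=(v_0,0)$. Choose a local section $s$ of $G\to Gv_0$ near $v_0$. For a fixed $t>0$, write
$$\hat y((1+t)v_0,tv)=((1+t)a(v),\ t\,b(v)).$$
For small enough $t$, compactness of $Y$ puts every $a(v)$ in the domain of $s$. For each $v$ we have $(a(v),b(v))=(gv_0,gv)$ for some $g$, and then $s(a(v))^{-1}g\in H$. Thus $y(v)=s(a(v))^{-1}b(v)$ lies in $Hv$. It is continuous and $H$-invariant. ∎

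Theorem 3.1 and (F1) give undecidability for $SO(3)$ with three points and $O(3)$ with four. For $d>3$, apply Lemma B.2 with $v_0=(e_4,\dots,e_d)\in\mathbb R^{d\times(d-3)}$, and with $Y_F$ padded by zero rows. This gives $d$ points for $SO(d)$ and $d+1$ for $O(d)$. Appending zero columns handles larger $n$.

If $n<d$ for $SO(d)$, or $n\le d$ for $O(d)$, the whole space has a continuous canonicalization (Dym et al., Appendix B). The answer is then always yes. If $d\le2$, the identity component is abelian, and the algorithm of Section B.4 applies. ∎

### B.3 Proof of Corollary 3.3

Let $\ell$ be the size of $Y_F$, and put $\delta=1/f(\ell)$. Suppose that a continuous canonicalization on $Y_F$ fails property 1, and define $u$ as in Step 6. Normalization is $1$-Lipschitz on vectors of norm at least one. Hence $\|u(p)-u(p')\|<1$ whenever $\|p-p'\|\le\delta$.

Triangulate $\Sigma_i$ by at most $c\delta^{-2}$ curved triangles of diameter at most $\delta$, where $c$ is an absolute constant. Let $\tilde u:\Sigma_i\to\mathbb R^3$ interpolate $u$ linearly from the vertices. Then $\|\tilde u-u\|<1$ everywhere, so $\tilde u/\|\tilde u\|$ is homotopic to $u|_{\Sigma_i}$. A generic direction has at most one preimage in each triangle, so $|m_i(u)|\le cf(\ell)^2$. By Theorem 3.1, $F$ has an integer zero with entries bounded by $cf(\ell)^2$.

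Now suppose that the corollary fails for $f$. Then $F$ has an integer zero if and only if at least one of the following holds:

- $F$ has an integer zero within this bound.
- Some network with at most $f(\ell)$ operations computes a continuous canonicalization on $Y_F$.

The first condition is decided by a finite search. For the second, there are finitely many networks up to the values of their constants, and the existence of suitable constants is a first-order sentence. So both conditions are decidable, contradicting (F1). ∎

### B.4 Proof of Theorem 4.1

**Nonabelian identity component.** In this case $G$ has a closed subgroup $H$ isomorphic to $SU(2)$ or $SO(3)$. Let $H$ act on $\mathbb R^{3\times3}$ through a surjection onto $SO(3)$. By (F3), choose $0\ne v_0\in V_1$ with stabilizer $H$, and an $H$-equivariant linear embedding of $\mathbb R^{3\times3}$ in a representation $V_2$ of $G$. All these objects are given by polynomials. Once their degrees and dimensions are fixed, the properties we use are first-order, so by (F2) we can choose them definable. Lemma B.2 applied to $Y_F$ shows that $\mathrm{CAN}(V_1\oplus V_2,G)$ is undecidable.

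**Reduction to the identity component.** The next lemma holds for every $G$.

**Lemma B.3.** *From $Y$ one can compute a finite list of $G^0$-data sets contained in $Y$, such that $Y$ has a continuous $G$-canonicalization exactly when some member of the list has a continuous $G^0$-canonicalization.*

*Proof.* Call $Y'\subseteq Y$ a *sheet* if it is closed and meets each $G$-orbit of $Y$ in exactly one $G^0$-orbit. If $y$ is a continuous $G$-canonicalization, then $G^0y(Y)$ is a sheet on which $y$ is a $G^0$-canonicalization. Conversely, a continuous $G^0$-canonicalization on a sheet gives a continuous $G$-canonicalization on $Y$, by Lemma A.1. It remains to list the sheets.

Let $\Gamma_v=\{gG^0:gv\in G^0v\}$, a subgroup of the finite group $G/G^0$. Partition $Y$ into the finitely many connected components of the level sets of $v\mapsto\Gamma_v$. Let $B$ be one of these pieces, and let $Y'$ be a sheet.

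The finitely many sets $B\cap g^{-1}Y'$ are closed in $B$ and cover it. If the sets for $g$ and $g'$ share a point $v$, then $gv\in G^0g'v$. Since $\Gamma_v$ is constant on $B$, this relation holds throughout $B$, so the two sets coincide. By connectedness, each of the sets is empty or equal to $B$.

Thus every sheet is a union of pieces. By (F2), we can test each such union. ∎

If $G^0$ is trivial, this finishes the algorithm. It remains to treat a torus $T=\mathbb R^r/\mathbb Z^r$.

**Phases.** In suitable coordinates, which are definable by (F2), we have $V=V^T\oplus\mathbb C^N$. The torus fixes $V^T$ and acts on the $j$th complex coordinate by $\chi_j(\theta)=e^{2\pi i\langle\omega_j,\theta\rangle}$, with $\omega_j\in\mathbb Z^r$. Put
$$S(v)=\{j:v_j\ne0\},\qquad Y_j=\{v\in Y:v_j\ne0\}.$$
For $J\subseteq\{1,\dots,N\}$, let
$$W_J=\{(\langle\omega_j,\xi\rangle)_{j\in J}:\xi\in\mathbb R^r\},\qquad T_J=\exp(2\pi iW_J).$$
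The subspace $W_J$ is rational. Hence a path in $T_J$ starting at the identity lifts to a path in $W_J$ starting at zero.

A canonicalization multiplies each nonzero $v_j$ by a phase $\lambda_j(v)$, and its $j$th coordinate is automatically continuous where $v_j=0$. Continuous canonicalizations therefore correspond to families of continuous maps $\lambda_j:Y_j\to S^1$ such that:

- **(A)** $(\lambda_j(v))_{j\in S(v)}\in T_{S(v)}$ for all $v\in Y$.
- **(B)** $\lambda_j(\theta\cdot v)\chi_j(\theta)=\lambda_j(v)$ for all $\theta\in T$ and $v\in Y_j$.

For the question of existence, (B) can be weakened to:

- **(B′)** For each $v\in Y_j$, the map $\theta\mapsto\lambda_j(\theta\cdot v)\chi_j(\theta)$ is null-homotopic on $T$.

Indeed, assume (A) and (B′). There is a unique continuous $\kappa_j:T\times Y_j\to\mathbb R$ with $\kappa_j(0,v)=0$ and
$$\lambda_j(\theta\cdot v)\chi_j(\theta)=\lambda_j(v)e^{2\pi i\kappa_j(\theta,v)}.$$
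Uniqueness of lifts gives $\kappa_j(\theta+\theta',v)=\kappa_j(\theta,\theta'\cdot v)+\kappa_j(\theta',v)$. Integrating over $\theta$ shows that the maps
$$\lambda_j(v)\exp\Big(2\pi i\int_T\kappa_j(\theta,v)\,d\theta\Big)$$
satisfy (B). They still satisfy (A), because $(\kappa_j(\theta,v))_{j\in S(v)}\in W_{S(v)}$.

**A linear system.** Triangulate $Y$ so that each set $\{v_j=0\}$ is a subcomplex, and subdivide barycentrically. With their natural ordering, the vertices $a_0,\dots,a_s$ of each simplex satisfy $S(a_0)\subseteq\dots\subseteq S(a_s)$. A point with barycentric coordinates $(t_l)$ has support $S(a_q)$, where $q$ is the last index with $t_q>0$.

Let $K_j$ be the subcomplex spanned by the vertices in $Y_j$. Then $Y_j$ is the union of the open stars of these vertices, and it deformation retracts to $K_j$. We seek integer $1$-cocycles $\alpha_j$ on the complexes $K_j$ such that:

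- **(a)** For each edge $ab$, with $J=S(a)\cap S(b)$, we have $(\alpha_j(a,b))_{j\in J}\in W_J$.
- **(b)** For each vertex $a\in K_j$ and each $i\le r$, the class $[\alpha_j]\in H^1(Y_j;\mathbb Z)$ has value $-\langle\omega_j,e_i\rangle$ on the loop $t\mapsto(te_i)\cdot a$, $0\le t\le1$.

The loops in (b) can be replaced effectively by homotopic edge loops. To do so, subdivide a loop until each arc lies in the open star of a vertex of $K_j$, which can be tested by (F2). Thus we have a computable system of linear equations over $\mathbb Z$, whose solvability is decidable. We claim that it is solvable exactly when maps satisfying (A) and (B′) exist.

Suppose that such maps exist. At each vertex choose $\xi(a)\in\mathbb R^r$ with $\lambda_j(a)=\chi_j(\xi(a))$ for $j\in S(a)$, and extend $\xi$ linearly over simplices. Dividing $\lambda_j$ by $\chi_j\circ\xi$ preserves (A) and (B′), and makes $\lambda_j=1$ at the vertices of $K_j$. The winding numbers along edges are now integer cocycles. They satisfy (a) by (A), and (b) by (B′).

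Conversely, suppose that the cocycles are given, and consider a simplex $\sigma=[a_0,\dots,a_s]$. By (a), choose $\xi_l\in\mathbb R^r$ with
$$\langle\omega_j,\xi_l\rangle=\alpha_j(a_s,a_l)\qquad(j\in S(a_l)),$$
where $\alpha_j(a,a)=0$. Let $\Pi_l$ be the orthogonal projection onto the span of $\{\omega_j:j\in S(a_l)\}$. These projections are nested, and $\Pi_l\xi_l$ does not depend on the choice of $\xi_l$. For $v\in\sigma$ with barycentric coordinates $(t_l)$, define
$$M=\sum_lt_l\Pi_l,\qquad\xi_\sigma(v)=M^+\sum_lt_l\Pi_l\xi_l,\qquad\lambda_j(v)=\chi_j(\xi_\sigma(v))\quad(j\in S(v)),$$
where $M^+$ is the pseudoinverse. We verify the required properties.

*Continuity on $\sigma\cap Y_j$.* Let $i$ be the first index with $j\in S(a_i)$. The symmetric matrix $M$ preserves the range of $\Pi_i$. On $\sigma\cap Y_j$ we have $\sum_{l\ge i}t_l>0$, so $M$ is invertible on this range. The range contains $\omega_j$. Hence $M^+\omega_j$, and with it $\langle\omega_j,\xi_\sigma(v)\rangle$, is continuous in $v$.

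*Agreement on faces.* Let $v$ be interior to a face $\tau$ with last vertex $a_q$. By the cocycle identity, the vectors $\xi_l-\xi_q$ are valid choices for $\tau$. Since $M^+M=\Pi_q$, we obtain $\xi_\tau(v)=\xi_\sigma(v)-\Pi_q\xi_q$. For $j\in S(v)=S(a_q)$, the number $\langle\omega_j,\Pi_q\xi_q\rangle=\alpha_j(a_s,a_q)$ is an integer. So both simplices give the same $\lambda_j(v)$.

*Conditions (A) and (B′).* Condition (A) holds by definition. Along an edge $[a_0,a_1]$ of $K_j$, the function $\langle\omega_j,\xi_{[a_0,a_1]}\rangle$ runs from $\alpha_j(a_1,a_0)$ to $0$. Thus $\lambda_j$ represents $[\alpha_j]$. Condition (b) gives (B′) at the vertices of $K_j$. Every point of $Y_j$ is joined to such a vertex by a path in $Y_j$, so (B′) holds everywhere. ∎

### B.5 Proof of Theorem 4.2

By Lemma B.3, we may assume that $G$ is connected. Consider the compact definable set
$$E=\{((1-t)v,\ tg):v\in Y,\ g\in G,\ 0\le t\le1\},$$
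with $G$ acting on the second factor by left multiplication. This is the join $Y*G$. It contains $Y$ at $t=0$, and the action on it is free.

The join of a nonempty polyhedron with a connected one is simply connected. By (F3), $E\to E/G$ is a principal bundle with connected fiber, so $E/G$ is also simply connected.

The inclusion $Y\to E$ is null-homotopic, through $v\mapsto((1-t)v,tI)$. If $Y$ has a continuous canonicalization, then the inclusion $j:Y/G\to E/G$ factors through $Y\to E$, so $j$ is null-homotopic. Conversely, the bundle $Y\to Y/G$ is the pullback of $E\to E/G$ along $j$. If $j$ is null-homotopic, this bundle is trivial, and a section of it gives a continuous canonicalization.

By (F2) and (F3), there is a fixed definable polynomial map on the ambient space of $E$ whose fibers are the orbits. It realizes $(E/G,Y/G)$ as a pair of compact definable sets. Triangulate this pair, and apply (F5) to $j$ and a constant map. ∎

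### B.6 Proof of Proposition 5.1

We begin with an observation. If $\mu_v$ is supported on a single coset $G_vg$, then $\langle\mu_v\rangle_v$ is the uniform measure on that coset. For a finitely supported frame, continuity at $v$ then holds whenever all limit points of atoms of $\mu_{v_k}$, as $v_k\to v$, lie in the coset. Indeed, the $G_v$-average of a continuous test function is continuous on $G$ and constant on the coset.

For $x_1\ne0$ and $j=2,3$, let $r_j=\|x_1\times x_j\|$. If $r_j>0$, let $g_j\in SO(3)$ be the Gram–Schmidt rotation of $(x_1,x_j)$. At a non-collinear cloud, set
$$\mu_X=\frac{r_2\delta_{g_2}+r_3\delta_{g_3}}{r_2+r_3},$$
omitting terms of weight zero. This is equivariant and weakly continuous on the non-collinear clouds.

At a collinear cloud, let $\mu_X$ be any point mass in the coset $\{g:ge_1=x_1/\|x_1\|\}$. This coset depends equivariantly on $X$. Every atom, at every cloud, satisfies $ge_1=x_1/\|x_1\|$, so the observation gives continuity. Hence $\mu$ is robust and has cardinality two.

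Finally, a robust frame $\delta_{g_v}$ of cardinality one gives a continuous canonicalization $y(v)=g_v^{-1}v$, by averaging the coordinate functions. Conversely, given a continuous canonicalization $y$, choose $g_v$ in the coset $\{g:g^{-1}v=y(v)\}$. This coset is equivariant in $v$, and it contains every limit point of $g_{v_k}$ as $v_k\to v$. By the observation, $\delta_{g_v}$ is robust.

The least cardinality on $Y_F$ is therefore one if $F$ has an integer zero, and two otherwise. The claim follows from (F1). ∎
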